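# A Short Convergence Proof for Implicit Communication through a Control Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gündüz showed that a leader can convey a Gaussian target state to a follower through the linear plant they jointly control. If the signaling covariance stays above a fixed positive multiple of the identity, the follower's mean-square error decays geometrically. It contracts at every step when the leader is fully actuated and the effective channel gain is invertible, and over every round-robin period when the leader is under-actuated. We derive both guarantees, with the original constants, from one short comparison. The follower's conditional mean is at least as accurate as a decoder that inverts the channel and multiplies by a fixed scalar, and this crude decoder already attains the stated rates. The argument needs neither the exact error recursion nor the original assumption that the signaling covariance shares an eigenbasis with the channel.

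**Index Terms:** implicit communication, decentralized control, feedback coding, MMSE estimation.

## I. Introduction

This paper revisits the convergence guarantee for the coordination scheme of Chen and Gündüz [1]. Two agents steer a noisy linear system toward a target that only one of them, the leader, has seen. At each step the leader adds to its input a normalized copy of the follower's current estimation error. The follower observes the resulting motion and corrects its estimate by a conditional mean.

The main result of [1], stated there as Theorems 1 and 2, is that this error decays geometrically, given a uniform lower bound on the signaling power and an invertible effective channel gain. The proof in [1], the only one we know of, solves the estimation problem exactly. It aligns the signaling covariance with the eigenvectors of the channel. It then derives a recursion for the error vector from the matrix inversion lemma and the push-through identity, computes the covariance of that recursion, and bounds its diagonal entries. This is done once for a fully actuated leader and again, with block matrices, for an under-actuated one. Yet the final rates involve only one signal-to-noise ratio (SNR). *Can they be obtained without computing the error?*

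They can, because the error of a minimum mean-square error (MMSE) estimate is bounded by the error of any competitor. We choose a competitor that treats every transmitted coordinate as if it had the worst SNR. Its error is bounded in one line.

Our contributions are the following.

1. We replace the two covariance lemmas of [1] by a single inequality, proved from the orthogonality of conditional expectation.
2. We deduce every assertion of Theorems 1 and 2 of [1]. The only condition on the signaling covariances is $S_t\succeq\sigma I$ for some $\sigma>0$, so their eigenvectors are arbitrary.

We do not treat the power optimization problem of [1].

Section II credits earlier work, and Section III puts the two schemes in a common form. Sections IV and V prove the two theorems, and Section VI concludes. Appendix A proves the comparison inequality. Appendix B, which the proofs do not use, checks that the pseudocode in [1] implements the scheme analyzed here.

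## II. Related Work

Repeatedly transmitting the receiver's normalized error is due to Elias [2]; see Gallager and Nakiboğlu [3] for an exposition. For a scalar Gaussian source and channel, each use divides the error variance by one plus the SNR. Vector sources have been treated by time sharing between components [4] and by linear innovation encoders analyzed through Riccati equations [5]. Chen and Gündüz studied the control plant as a channel in [6], and built a vector version of Elias's scheme on that channel in [1].

Our ingredients are classical. Bounding an optimal filter by a convenient suboptimal one is a standard way to prove that the Kalman error covariance is bounded [7, Ch. 4]. Our competitor is the zero-forcing receiver [8, Ch. 8] followed by Elias's scalar gain. The summation over a period in Section V is taken from [1]. What we add is the observation that this competitor loses nothing in the constants of [1] and handles both settings at once.

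## III. Problem Statement

### A. System Model

Both agents observe the state $x_t\in\mathbb R^{d_0}$ of the plant

$$x_{t+1}=Ax_t+B_1v_t+B_2q_t+w_t .$$

The noises $w_t\sim\mathcal N(0,W)$ and the target $x_*\sim\mathcal N(0,\Sigma_0)$ are mutually independent. As the scheme of [1] requires, $W\succ0$ and $\Sigma_0\succ0$. The leader knows $x_*$ and chooses $v_t\in\mathbb R^{d_1}$. The follower chooses $q_t$ and keeps an estimate $x_*^{(t)}$, starting from $x_*^{(0)}=0$, which the leader can reproduce. Write

$$e_t=x_*-x_*^{(t)},\qquad \Sigma_t=\operatorname{Cov}(e_t).$$

The inputs are

$$v_t=-K_t^lx_t+D_t^lx_*^{(t)}+s_t,\qquad q_t=-K_t^fx_t+D_t^fx_*^{(t)},$$

where $s_t$ is the leader's signal. The gains are known to both agents, and their values play no role below. Subtracting the commonly known terms from $x_{t+1}$ leaves

$$y_t=B_1s_t+w_t .$$

### B. Coordination via Implicit Communication

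In both schemes of [1], the leader whitens the error and sends $r$ of the resulting coordinates with a chosen covariance $S_t\succ0$. The follower extracts from $y_t$ an observation

$$\tilde y_t=GS_t^{1/2}P_t\,\xi_t+\tilde w_t,\qquad \xi_t=\Sigma_t^{-1/2}e_t. \tag{1}$$

Here $G$ is an $r\times r$ matrix and $P_t$ selects $r$ coordinates. The noise $\tilde w_t$ is a linear function of $w_t$ with covariance $N\succ0$. The follower then adds a conditional mean to its estimate, so that

$$e_{t+1}=e_t-\hat e_t,\qquad \hat e_t=\mathbb E[e_t\mid\tilde y_t]. \tag{2}$$

The two schemes correspond to the following choices.

- **Fully actuated scheme** ([1, Algorithm 1]). Fix $Q\in\mathbb R^{d_1\times d_0}$, send $s_t=QS_t^{1/2}\xi_t$, and take $\tilde y_t=y_t$. Then $r=d_0$, $P_t=I$, $G=B_1Q$ and $N=W$.

- **Under-actuated scheme** ([1, Algorithm 2]). Let $r=\operatorname{rank}(B_1)$ and assume, as in [1], that $\tau=d_0/r$ is an integer. Divide the coordinates into consecutive blocks $0,\dots,\tau-1$ of size $r$, and let $P_t$ select block $t\bmod\tau$. Take a singular value decomposition $B_1=\Gamma_0\operatorname{diag}(\Psi_1,0)\Gamma_1^\top$, where $\Psi_1\succ0$ is $r\times r$. Send $s_t=\Gamma_1[S_t^{1/2}P_t\xi_t;\,0]$, and let $\tilde y_t$ consist of the first $r$ entries of $\Gamma_0^\top y_t$. Then $G=\Psi_1$, and $N$ is the leading $r\times r$ block of $\Gamma_0^\top W\Gamma_0$.

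Put $M=G^\top N^{-1}G$. In [1], $S_t$ is diagonal in an eigenbasis of $M$, with eigenvalues $\Lambda_t(i)$. The hypothesis $\Lambda_t(i)\ge\sigma$ made there therefore says that $S_t\succeq\sigma I$. The constants called $\psi$ and $\pi$ there are the values of $\lambda_{\min}(M)$ in the two schemes.

The recursion is well defined, with $\Sigma_t\succ0$ for all $t$. Indeed, suppose that $e_t$ is linear in $(x_*,w_0,\dots,w_{t-1})$ and that $\Sigma_t\succ0$. Then $e_t$ is independent of $\tilde w_t$. The pair $(e_t,\tilde y_t)$ is an invertible linear image of $(e_t,\tilde w_t)$, so it is a nondegenerate centered Gaussian vector. Hence $\hat e_t$ is linear in $\tilde y_t$, and $e_{t+1}$ inherits both properties.

Our bounds rest on one property of the decoder. For any matrix $L$, the vector $e_t-L\tilde y_t$ is the sum of $e_{t+1}$ and $\hat e_t-L\tilde y_t$. These are uncorrelated because $\mathbb E[e_{t+1}\mid\tilde y_t]=0$. Therefore

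$$\Sigma_{t+1}\preceq\operatorname{Cov}(e_t-L\tilde y_t)\qquad\text{for every }L. \tag{3}$$

Taking $L=0$ gives, in either scheme and for any $G$,

$$\Sigma_{t+1}\preceq\Sigma_t. \tag{4}$$

## IV. Fully Actuated Leader

A better choice of $L$ gives a rate. Inverting the channel in (1) returns the transmitted coordinates $P_t\xi_t$ in additive noise. If the SNR is at least $\gamma$ in every direction, multiplying by $\beta=\gamma/(1+\gamma)$ leaves an error variance of at most $(1-\beta)^2+\beta^2/\gamma=1-\beta$ on those coordinates. The following lemma records this for both schemes.

**Lemma 1.** *In (1)–(2), suppose that $S_t\succeq\sigma I$ and $M\succeq\mu I$ with $\sigma,\mu>0$. Let $\beta=\sigma\mu/(1+\sigma\mu)$. Then*

$$\Sigma_{t+1}\preceq\Sigma_t-\beta\,\Sigma_t^{1/2}P_t^\top P_t\,\Sigma_t^{1/2}. \tag{5}$$

*Proof:* Appendix A gives the calculation. ∎

The first convergence theorem is the case $P_t=I$.

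**Theorem 1** (cf. [1, Theorem 1]). *In the fully actuated scheme, suppose that $S_t\succeq\sigma I$ for all $t$, where $\sigma>0$. For every $Q$ and every $t\ge0$, we have $\Sigma_t\succeq\Sigma_{t+1}$. If $\operatorname{rank}(B_1Q)=d_0$, then also $\Sigma_t\succ\Sigma_{t+1}$ and*

$$\operatorname{Tr}(\Sigma_t)\le\frac{\operatorname{Tr}(\Sigma_0)}{(1+\sigma\psi)^t},\qquad \psi=\lambda_{\min}\big((B_1Q)^\top W^{-1}B_1Q\big).$$

*Proof:* The first claim is (4). If $B_1Q$ is invertible, then $\psi>0$. Lemma 1 with $\mu=\psi$ and $P_t=I$ gives

$$\Sigma_{t+1}\preceq\frac{\Sigma_t}{1+\sigma\psi}\prec\Sigma_t .$$

Iterate and take the trace. ∎

*Remark 1.* Lemma 1 concerns a single step, so $\sigma$ may vary with time. For invertible $B_1Q$ and $\sigma_k=\lambda_{\min}(S_k)$, it gives $\Sigma_t\preceq\Sigma_0/\prod_{k<t}(1+\sigma_k\psi)$. Thus $\sum_k\sigma_k=\infty$ suffices for convergence to zero. In dimension one the bound is an equality [3, eq. (8)], so the condition $S_t\succ0$ alone would not suffice.

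## V. Under-actuated Leader

An under-actuated leader sends one block at a time. By (5), each step lowers the total mean-square error by at least a fraction $\beta$ of the error in that block. Any $\tau$ consecutive steps visit every block once.

**Theorem 2** (cf. [1, Theorem 2]). *In the under-actuated scheme with $d_0=\tau r$, suppose that $S_t\succeq\sigma I$ for all $t$, where $\sigma>0$. Let $\pi=\lambda_{\min}(\Psi_1N^{-1}\Psi_1)>0$. Then for every $t\ge0$, and in particular for $t=i\tau$,*

$$\operatorname{Tr}(\Sigma_{t+\tau})\le\frac{1+\sigma\pi}{1+2\sigma\pi}\operatorname{Tr}(\Sigma_t).$$

*Proof:* Take traces in (5) with $\mu=\pi$ and sum over $\tau$ steps. By (4), $\Sigma_k\succeq\Sigma_{t+\tau}$ for $k\le t+\tau$, so

$$
\begin{aligned}
\operatorname{Tr}(\Sigma_t)-\operatorname{Tr}(\Sigma_{t+\tau})
&\ge\beta\sum_{k=t}^{t+\tau-1}\operatorname{Tr}(P_k\Sigma_kP_k^\top)\\
&\ge\beta\sum_{k=t}^{t+\tau-1}\operatorname{Tr}(P_k\Sigma_{t+\tau}P_k^\top)
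=\beta\operatorname{Tr}(\Sigma_{t+\tau}).
\end{aligned}
$$

The claim follows because $1/(1+\beta)=(1+\sigma\pi)/(1+2\sigma\pi)$. ∎

*Remark 2.* When $r$ does not divide $d_0$, a footnote in [1] suggests padding the target with zeros. This makes $\Sigma_t$ singular, so we read $\Sigma_t^{-1/2}$ as a pseudoinverse and keep the decoder (2). Then $e_t=\Sigma_t^{1/2}\xi_t$ almost surely, $\operatorname{Cov}(\xi_t)\preceq I$, and $\xi_t$ is independent of $\tilde w_t$. Appendix A uses nothing else about $\xi_t$. Hence Theorem 2 also holds for the padded scheme, with $\tau=\lceil d_0/r\rceil$.

## VI. Conclusion and Future Work

Both convergence theorems of [1] follow from comparing the follower with two simple decoders. Ignoring the observation proves monotonicity, and inverting the channel with a scalar gain proves the rates. The comparison relies on the leader knowing the follower's error exactly. It would be interesting to find a substitute when the two agents have different noisy observations of the state.

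## Appendix

### A. Proof of Lemma 1

Put $\gamma=\sigma\mu$ and $C=GS_t^{1/2}$. Then

$$C^\top N^{-1}C=S_t^{1/2}MS_t^{1/2}\succeq\mu S_t\succeq\gamma I .$$

Hence the square matrix $C$ is invertible, and

$$C^{-1}\tilde y_t=P_t\xi_t+\nu,\qquad \operatorname{Cov}(\nu)=(C^\top N^{-1}C)^{-1}\preceq\gamma^{-1}I,$$

where $\nu=C^{-1}\tilde w_t$ is independent of $\xi_t$.

Let $E=P_t^\top P_t$, an orthogonal projection, and choose $L=\beta\,\Sigma_t^{1/2}P_t^\top C^{-1}$. Then

$$e_t-L\tilde y_t=\Sigma_t^{1/2}\big[(I-\beta E)\xi_t-\beta P_t^\top\nu\big].$$

The covariance of the bracket is at most

$$(I-\beta E)^2+\beta^2\gamma^{-1}E=I-\beta E,$$

since $E^2=E$ and $\beta(1+\gamma^{-1})=1$. Now (3) gives (5). ∎

### B. Agreement with the Pseudocode of [1]

The text of [1] defines $\hat e_t$ as a conditional mean and $\Sigma_t$ as the error covariance, as we have done. Its algorithm listings evaluate these by closed formulas. For a reader who takes the listings as the definition, we give the standard check that the two descriptions agree.

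Let $C=GS_t^{1/2}$, which may now be singular, and put $Y=CC^\top+N$ and $J=C^\top N^{-1}C$. By (1), $\operatorname{Cov}(\tilde y_t)=Y$ and $\operatorname{Cov}(e_t,\tilde y_t)=\Sigma_t^{1/2}P_t^\top C^\top$. Therefore

$$\hat e_t=\Sigma_t^{1/2}P_t^\top C^\top Y^{-1}\tilde y_t,$$

which is the listed decoder. From $(I+J)C^\top=C^\top N^{-1}Y$ we get $C^\top Y^{-1}C=I-(I+J)^{-1}$. Hence

$$\Sigma_{t+1}=\Sigma_t-\operatorname{Cov}(\hat e_t)=\Sigma_t^{1/2}\big[I-P_t^\top P_t+P_t^\top(I+J)^{-1}P_t\big]\Sigma_t^{1/2}.$$

Suppose, as in [1], that $M=UHU^\top$ and $S_t=U\Lambda_tU^\top$ with $U$ orthogonal and $H,\Lambda_t$ diagonal. The bracket then equals $U(I+\Lambda_tH)^{-1}U^\top$ on the transmitted block and the identity on the other blocks. This is the listed covariance update. By induction on $t$, the listings generate exactly the process (1)–(2).
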